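\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dm}{d_{\mathrm{mom}}}
\newcommand{\dc}{d_{\mathrm{cov}}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\O}{\operatorname{O}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
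\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The stability of generalized phase retrieval\\ for heterogeneous signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized phase retrieval over a compact group asks for a tuple of matrices, given their Gram matrices. Amir, Bendory, Dym and Edidin proved that this measurement is bi-Lipschitz on four families of generic priors whose dimension $M$ is less than $K/4$, or $K/2$ for linear priors, where $K$ is the effective dimension of the representation. Their inequality compares two signals. We show that one of the two can be replaced by an arbitrary probability distribution on the prior. For generic semi-algebraic priors, we determine the largest dimension for which this stronger stability holds: it is $\min\{K/2,J\}+O(\sqrt K)$, where $J$ is a second explicit invariant of the representation. In the cryo-electron microscopy model with enough radial samples, this covers all priors with $2M+3\le K$. For generic linear priors in that model, a semidefinite program stably recovers every signal whenever $2M\le K+1$. In an arbitrary representation, we obtain the same conclusions for a random subspace of dimension proportional to $K$, with a lower Lipschitz constant of the optimal order $\sqrt{K/\dim V}$. The results for generic priors extend to mixtures of several signals.
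\end{abstract}

\section{Introduction}

\textbf{Generalized phase retrieval.}
In multi-reference alignment, one observes noisy copies of a signal, each moved by a uniformly random element of a compact group. Suppose that the signal space $V$ contains $R_\ell$ copies of an irreducible representation of dimension $N_\ell$, for $\ell=1,\dots,L$. A signal is then a tuple of matrices
\[
X=(X_1,\dots,X_L)\in V=\prod_{\ell=1}^L\R^{N_\ell\times R_\ell},
\]
and the second moment of the observations provides the tuple $X^TX=(X_\ell^TX_\ell)_\ell$ \cite{BE}. We call this tuple the second moment of $X$. It determines the orbit of $X$ under $H=\prod_\ell\O(N_\ell)$. To single out $\pm X$ in that orbit, one assumes that $X$ lies in a known set $\M$, the prior.

\textbf{Stability.}
Let $K$ be the dimension of the orbit space $V/H$. Bendory, Dym, Edidin and Suresh \cite{BDES} showed that the second moment is injective, up to sign, on a generic semi-algebraic prior of dimension $M<K/2$. The main theorem of Amir, Bendory, Dym and Edidin \cite{ABDE} gives the estimate
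\begin{equation}\label{eq:old}
C_1\,d_\sigma(X,Y)\le\big\|\sqrt{X^TX}-\sqrt{Y^TY}\big\|\le\sqrt2\,d_\sigma(X,Y),\qquad X,Y\in\M,
\end{equation}
where $d_\sigma(X,Y)=\min\|X\pm Y\|$ and $C_1>0$. It applies to generic linear priors with $2M<K$, and to generic sparse, ReLU and certain semi-algebraic manifold priors with $4M<K$.

\textbf{Heterogeneity.}
The estimate \eqref{eq:old} presupposes that all observations come from one signal. In cryo-electron microscopy (cryo-EM), the principal application, a sample may contain many conformations of a molecule, possibly a continuum. The data then provide $\int X^TX\,d\mu(X)$ for an unknown distribution $\mu$ on $\M$. Even when \eqref{eq:old} holds, such an average can equal the second moment of an unrelated signal (Example~\ref{ex:conic}).

The same issue arises in computation. The natural convex relaxation of the recovery problem searches over distributions on $\M$. It succeeds only if the second moment separates a signal from distributions, and not merely from other signals.

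We show that this stronger property is governed by $K$ together with the number
\[
J=\sum_{\ell=1}^LN_\ell\,(R_\ell-N_\ell)_+,\qquad t_+=\max\{t,0\}.
\]

\begin{theorem}[Main result, informal]\label{thm:informal}
In each of the following cases, the lower bound in \eqref{eq:old} remains true when one of the two signals is replaced by an arbitrary distribution on the $M$-dimensional prior $\M$:
\begin{enumerate}
\item $\M$ is a generic semi-algebraic set, $2M+3\le K$ and $M+\sqrt{M/2}+2\le J$;
\item $\M$ is a generic linear space, $2M\le K+1$ and $M\le J+2$;
\item with high probability, when $\M$ is a random linear space and $M\le cK$ for an absolute constant $c>0$. Here $C_1$ has order $\sqrt{K/\dim V}$.
\end{enumerate}
Outside trivial representations, the range of $M$ in the first case is optimal up to $O(\sqrt K)$. In the other two cases, a semidefinite program stably recovers every signal in $\M$.
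\end{theorem}

The formal statements in Section~\ref{sec:main} compare a mixture of $r$ signals with a mixture of $p$ signals, where $p$ may be infinite. Theorem~\ref{thm:informal} is the case $(r,p)=(1,\infty)$. The case $(r,p)=(1,1)$ needs no assumption on $J$ and contains the dimension bounds of \cite{ABDE}.

\paragraph{Related literature.}
The closest works are \cite{ABDE,BDES}. For linear priors, Needell, Plan, Szczepanski and Y{\i}lmaz \cite{NPSY} recently showed that uniqueness implies stability for very general quadratic measurements in finite dimensions. All three papers compare pairs of signals. Without a prior, heterogeneous orbit recovery has been studied through higher moments \cite{Bandeira}. Balan and Dock \cite{BD} analyze measurements of positive semidefinite matrices of bounded rank. They show that entrywise square roots of the measurements have no lower Lipschitz bound once the rank exceeds one. Theorem~\ref{thm:main}(iii) shows that matrix square roots can behave differently.

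Our semidefinite program is a form of PhaseLift \cite{CSV}. For $1\times1$ blocks, the recovery statement of Theorem~\ref{thm:random} is essentially due to Cand\`es and Li \cite{CL}; see \cite{BaE} for norms of projections. Zhang and Singer \cite{ZS} proved generic exactness of a different relaxation arising in cryo-EM. Uniqueness among all mixtures is a standard notion in quantum tomography, as is its description by the signs of eigenvalues \cite{Chen,CHST}.

Several ingredients of the proofs have precedents. The kernel of a second moment is exploited in subspace methods \cite{Schmidt} and in the quantum marginal problem \cite{KJTV}. Passing to limits of secants to obtain Lipschitz bounds appears, for example, in \cite{BFJ}. The tests used for Theorem~\ref{thm:random} are modeled on quantum identification codes \cite{Winter,HW}.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} collects background. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:cryo} specializes them to cryo-EM, and Section~\ref{sec:outlook} lists what remains open.

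\section{Generic priors and the second moment}\label{sec:background}

\subsection{Semi-algebraic sets}

A semi-algebraic set is a finite union of solution sets of systems of polynomial equations and inequalities. We use the standard dimension theory of these sets \cite{BCR}. Taking a closure or a semi-algebraic image does not increase dimension. The dimension of the domain of a semi-algebraic map is at most that of its image plus that of its largest fiber.

Let $\Theta$ be either $\GL(V)$ or $\O(V)$. Following \cite{BDES}, a property holds for a \emph{generic semi-algebraic set of dimension $M$} if, for every semi-algebraic $\M'\subset V$ of dimension at most $M$, it holds for $\M=A\M'$ whenever $A$ avoids a semi-algebraic subset of $\Theta$ of smaller dimension. Generic affine images are also covered, since $A\M'+b=A(\M'+A^{-1}b)$. We need the following elementary form of Kleiman's argument \cite{Kleiman} on the Grassmannian $\Gr(k,V)$.

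\begin{lemma}\label{lem:kleiman}
If $\cE,\mathcal B\subset\Gr(k,V)$ are semi-algebraic and $\dim\cE<\codim\mathcal B$, then $A\cE\cap\mathcal B=\emptyset$ for generic $A\in\Theta$.
\end{lemma}

\begin{proof}
The action of $\Theta$ is transitive, so each set $\{A:AE=E'\}$ has codimension $\dim\Gr(k,V)$. The union of these sets over $(E,E')\in\cE\times\mathcal B$ therefore has positive codimension.
\end{proof}

\subsection{The second moment as a linear map}

Put $N=\dim V$. We treat tuples as block diagonal matrices, and the subscript $\ell$ always refers to a block. The Frobenius, nuclear and operator norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\op$. For a subspace $E\subset V$, let $\Sym(E)$ be the space of self-adjoint operators on $V$ with range in $E$. Write $X\otimes Y$ for the operator $U\mapsto\langle Y,U\rangle X$, and define a linear map $\Phi$ by
\[
\Phi(X\otimes Y)=X^TY.
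\]
It preserves positive semidefiniteness and trace. Hence $\|\Phi(W)\|_*\le\|W\|_*$ on $\Sym(V)$, and no nonzero semidefinite operator lies in $\ker\Phi$.

For $P,P'\succeq0$, the identity $B^2-B'^2=B(B-B')+(B-B')B'$ gives
\begin{equation}\label{eq:PS}
\|P-P'\|_*\le\big(\sqrt{\tr P}+\sqrt{\tr P'}\big)\big\|\sqrt P-\sqrt{P'}\big\|.
\end{equation}
The Araki--Yamagami inequality \cite{AY} (see also \cite{Derksen}) states that $S\mapsto\sqrt{S^TS}$ is $\sqrt2$-Lipschitz in the Frobenius norm. If $S$ is an operator on $V$, then $\Phi(SS^T)$ is the Gram matrix of the images under $S$ of an orthonormal basis, stacked vertically. Thus, for operators $S,S'$ on $V$,
\begin{equation}\label{eq:AY}
\max\Big\{\big\|\sqrt{SS^T}-\sqrt{S'S'^T}\big\|,\ \big\|\sqrt{\Phi(SS^T)}-\sqrt{\Phi(S'S'^T)}\big\|\Big\}\le\sqrt2\,\|S-S'\|.
\end{equation}

For integers $r\ge0$, define
\begin{equation}\label{eq:KJ}
K_r=\sum_{\ell}\ \sum_{0\le i<rN_\ell}(R_\ell-i)_+,\qquad J_r=\sum_\ell N_\ell\,(R_\ell-rN_\ell)_+ .
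\end{equation}
Then $K_1=K$ and $J_1=J$. The sequence $K_r$ is nondecreasing, while $K_r/r$ and $J_r$ are nonincreasing. With $s_\ell=\min\{N_\ell,R_\ell\}$, we have $K=\sum_\ell\big(s_\ell R_\ell-\binom{s_\ell}2\big)$, and so
\begin{equation}\label{eq:sR}
K\le\sum_\ell s_\ell R_\ell\le2K.
\end{equation}

\subsection{Bi-Lipschitzness is not enough for heterogeneous signals}

\begin{example}\label{ex:conic}
Take five $1\times1$ blocks, so that $K=5$ and $J=0$. Let $f_1,\dots,f_5\in\R^3$ be pairwise non-parallel vectors on the cone $t_1^2+t_2^2=t_3^2$, and let $\M=\{(\langle f_\ell,z\rangle)_\ell:z\in\R^3\}$. Any three of the $f_\ell$ are independent. Hence the second moment is injective on $\M$ up to sign, and \eqref{eq:old} holds by \cite{ABDE}. However,
\[
\langle f_\ell,e_3\rangle^2=\tfrac12\langle f_\ell,\sqrt2e_1\rangle^2+\tfrac12\langle f_\ell,\sqrt2e_2\rangle^2\qquad\text{for all }\ell .
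\]
A signal is thus indistinguishable from a mixture of two others. Since five generic points of the real projective plane lie on a smooth conic, this happens for a generic three-dimensional subspace of $\R^5$.
\end{example}

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

An \emph{ensemble} on $\M$ is a Borel probability measure $\mu$ on $\M$ with $\|\mu\|^2:=\int\|X\|^2d\mu<\infty$. It has \emph{$r$ states} if it is supported on at most $r$ points, and we identify a signal with a one-state ensemble. The (uncentered) covariance and the second moment of $\mu$ are
\[
\Sigma_\mu=\int X\otimes X\,d\mu(X),\qquad\Phi(\Sigma_\mu)=\int X^TX\,d\mu(X).
\]
The covariance is therefore the most that one can hope to recover. We compare ensembles by
\[
\dc(\mu,\nu)=\frac{\|\Sigma_\mu-\Sigma_\nu\|_*}{\|\mu\|+\|\nu\|},\qquad
\dm(\mu,\nu)=\Big\|\sqrt{\Phi(\Sigma_\mu)}-\sqrt{\Phi(\Sigma_\nu)}\Big\|,
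\]
with the convention $0/0=0$.

\begin{definition}[Stability]\label{def:stable}
Let $1\le r<\infty$ and $1\le p\le\infty$. The prior $\M$ is \emph{$(r,p)$-stable} if there is $C_1>0$ such that
\[
C_1\,\dc(\mu,\nu)\le\dm(\mu,\nu)
\]
for every $r$-state ensemble $\nu$ and every $p$-state ensemble $\mu$ on $\M$. When $p=\infty$, the ensemble $\mu$ is arbitrary.
\end{definition}

For two signals, $\|X\otimes X-Y\otimes Y\|_*=\|X-Y\|\,\|X+Y\|$; see, e.g., \cite{BD}. The larger factor lies between $(\|X\|+\|Y\|)/\sqrt2$ and $\|X\|+\|Y\|$. Hence $d_\sigma/\sqrt2\le\dc\le d_\sigma$, and \emph{$(1,1)$-stability is exactly the bi-Lipschitz property \eqref{eq:old}}. Also,
\[
\int\dist(Y,\R X)^2\,d\mu(Y)\le\|\Sigma_\mu-X\otimes X\|_* .
\]
So on a $(1,\infty)$-stable prior, any ensemble whose second moment is close to that of $X$ must concentrate near the line through $X$.

\subsection{Main result}

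\begin{theorem}\label{thm:main}
Let $\M\subset V$ be a generic semi-algebraic set of dimension $M$, and let $r\ge1$.
\begin{enumerate}
\item[(i)] If $p<\infty$ and $(r+p)M+\binom{r+p+1}2\le K$, then $\M$ is $(r,p)$-stable.
\item[(ii)] If $(r+1)M+\binom{r+2}2\le K$ and $M+\sqrt{rM/2}+r+1\le J_r$, then $\M$ is $(r,\infty)$-stable.
\item[(iii)] If $(r+1)M<J_r$, then there is $C_1>0$ such that, for every $r$-state ensemble $\nu$ and every ensemble $\mu$ on $\M$,
\begin{equation}\label{eq:twosided}
C_1\big\|\sqrt{\Sigma_\mu}-\sqrt{\Sigma_\nu}\big\|\le\dm(\mu,\nu)\le\sqrt2\,\big\|\sqrt{\Sigma_\mu}-\sqrt{\Sigma_\nu}\big\|.
\end{equation}
\end{enumerate}
\end{theorem}

No compactness, homogeneity or smoothness is assumed. Part (ii) is the central statement. Its condition on $K$ is that of part (i) with $p=1$: once $J_r$ slightly exceeds $M$, an arbitrary competing ensemble costs no more than a single competing signal. By \eqref{eq:PS}, the conclusion of (iii) is stronger than that of (ii). For $r=p=1$, part (i) asks for $2M+3\le K$, which follows from the hypothesis $4M<K$ of \cite{ABDE} when $M\ge1$.

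The theorem rests on a deterministic criterion. Let $\cE_k(\M)$ be the closure in $\Gr(k,V)$ of the set of $k$-dimensional subspaces spanned by points of $\M$.

\begin{definition}
A subspace $E\subset V$ is \emph{faithful} if $\Phi$ is injective on $\Sym(E)$. It is \emph{$r$-thin} if, for each $\ell$, the rows of all the matrices $X_\ell$, $X\in E$, together span a space of dimension at most $rN_\ell$.
\end{definition}

\begin{theorem}[Criterion]\label{thm:criterion}
Let $\M\subset V$ be any Borel set.
\begin{enumerate}
\item[(i)] If every $E\in\cE_k(\M)$ with $k\le r+p$ is faithful, then $\M$ is $(r,p)$-stable.
\item[(ii)] If, for all $k$, every $r$-thin $E\in\cE_k(\M)$ is faithful, then $\M$ is $(r,\infty)$-stable.
\item[(iii)] If, for $1\le k\le r+1$, no $E\in\cE_k(\M)$ is $(k-1)$-thin, then \eqref{eq:twosided} holds.
\end{enumerate}
\end{theorem}

\subsection{Linear priors and convex recovery}

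For a linear prior we can dispense with square roots. Consider the inequality
\begin{equation}\label{eq:cone}
\gamma\,\|Z-Z'\|_*\le\|\Phi(Z)-\Phi(Z')\|_*\quad\text{for all }Z,Z'\succeq0\text{ in }\Sym(\M)\text{ with }\rank Z'\le r.
\end{equation}
By \eqref{eq:PS}, it implies $(r,\infty)$-stability when $\gamma>0$.

\begin{theorem}[Generic subspaces]\label{thm:linear}
If $2rM\le K_r+1$, then a generic linear subspace $\M$ of dimension $M$ is $(r,r)$-stable. If also $M\le J_r+2$, then \eqref{eq:cone} holds for some $\gamma>0$.
\end{theorem}

By Example~\ref{ex:conic}, the bound $J_r+2$ cannot be replaced by $J_r+3$. When $J$ is small, stability against ensembles is not generic, but it is still overwhelmingly likely.

\begin{theorem}[Random subspaces]\label{thm:random}
There are absolute constants $c,C>0$ with the following property. Let $V$ be arbitrary, and let $\M$ be a uniformly random subspace of dimension $M\le cK$. With probability at least $1-Ce^{-cK}$, inequality \eqref{eq:cone} holds for $r=1$ and $\gamma=cK/N$, and $\M$ is $(1,\infty)$-stable with
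\[
C_1=c\sqrt{K/N}.
\]
Conversely, for any $M\ge2$, the best constant $C_1^*$ for $(1,1)$-stability satisfies $\E\,(C_1^*)^2\le4K/(N-\sqrt N)$.
\end{theorem}

\begin{corollary}[Convex recovery]\label{cor:sdp}
Assume \eqref{eq:cone} with $\gamma>0$. Given any tuple $B$ of symmetric matrices, let $\widehat Z$ solve the semidefinite program
\begin{equation}\label{eq:sdp}
\text{minimize }\ \|\Phi(Z)-B\|_*\quad\text{over }Z\in\Sym(\M),\ Z\succeq0 .
\end{equation}
Then $\|\widehat Z-\Sigma_\nu\|_*\le\frac2\gamma\|B-\Phi(\Sigma_\nu)\|_*$ for every $r$-state ensemble $\nu$ on $\M$. If $\widehat X\otimes\widehat X$ is a best rank-one approximation of $\widehat Z$, then every nonzero $X\in\M$ satisfies
\[
d_\sigma(\widehat X,X)\le\frac{4\,\|B-X^TX\|_*}{\gamma\,\|X\|}.
\]
\end{corollary}

\begin{proof}
Since $\Sigma_\nu$ is feasible, $\|\Phi(\widehat Z-\Sigma_\nu)\|_*\le2\|B-\Phi(\Sigma_\nu)\|_*$, and \eqref{eq:cone} gives the first claim. For the second, $\|X\|\,d_\sigma(\widehat X,X)\le\|\widehat X\otimes\widehat X-X\otimes X\|_*\le2\|\widehat Z-X\otimes X\|_*$.
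\end{proof}

\subsection{Sharpness}

We exclude two trivial cases: $K=1$, and $H=\{\pm1\}$, where no prior is needed.

\begin{proposition}\label{prop:sharp}
Suppose that $K\ge2$ and $\sum_\ell N_\ell\ge2$.
\begin{enumerate}
\item[(a)] If $2M\ge K$, there is a semi-algebraic set $\M$ of dimension at most $M$ such that $A\M$ fails to be $(1,1)$-stable for all $A$ near the identity.
\item[(b)] If $J+6\sqrt K+1\le M\le N$, then all subspaces in some nonempty open subset of $\Gr(M,V)$ fail to be $(1,\infty)$-stable.
\item[(c)] If $rM>K$ and $N>K$, there is a semi-algebraic set $\M$ of dimension at most $M$ such that $A\M$ fails to be $(r,r)$-stable for all $A\in\GL(V)$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main}(ii) and parts (a) and (b) give the threshold.

\begin{corollary}[Threshold]
Under the assumptions of Proposition~\ref{prop:sharp}, generic semi-algebraic sets of dimension $M$ are $(1,\infty)$-stable if $M\le\min\{K/2,J\}-C\sqrt K$, and this fails if $M\ge\min\{K/2,J\}+C\sqrt K$. Here $C$ is an absolute constant.
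\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:criterion}}

The mean of a probability measure on a subset of a finite-dimensional space lies in the convex hull of that subset. Thus every ensemble on $\M$ has the same covariance as a finitely supported one. We may therefore assume that $\mu$ has finite support, provided that our constants do not depend on the support. Write $\delta=\dm(\mu,\nu)$, and let $E_0$ be the span of the support of $\nu$.

Let $\cQ_j$ be the compact set of tuples $Q=(Q_\ell)$ in which $Q_\ell$ is an orthogonal projection of $\R^{R_\ell}$ of rank $(R_\ell-jN_\ell)_+$. We say that $Q$ \emph{annihilates} $E$ if $XQ=0$ for all $X\in E$. A subspace is $j$-thin if and only if some $Q\in\cQ_j$ annihilates it, and every subspace of dimension at most $j$ is $j$-thin. If $Q$ annihilates $E_0$, then $\sqrt{\Phi(\Sigma_\nu)}\,Q=0$, and so
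\begin{equation}\label{eq:kernel}
\int\|YQ\|^2\,d\mu(Y)=\Big\|\sqrt{\Phi(\Sigma_\mu)}\,Q\Big\|^2\le\delta^2 .
\end{equation}

We want to deduce that $\mu$ is close to a subspace that is spanned by points of $\M$ and is almost annihilated by $Q$. The difficulty is that nearly dependent points with small $\|YQ\|$ may span a subspace on which $\|YQ\|$ is large. The next lemma avoids this by a greedy choice, akin to column pivoting in QR factorization.

\begin{lemma}\label{lem:greedy}
Let $T$ be a linear map from $V$ to a normed space that vanishes on $E_0$. Let $\mathcal S\subset V$ be finite and let $\tau>0$. There is a subspace $E$, spanned by $E_0$ and some elements of $\mathcal S$, such that
\[
\|TX\|\le2^N\tau\|X\|\quad(X\in E),\qquad\tau\dist(Y,E)\le\|TY\|\quad(Y\in\mathcal S).
\]
\end{lemma}

\begin{proof}
Given $E_{j-1}$, let $t_j$ be the minimum of $\|TY\|/\dist(Y,E_{j-1})$ over $Y\in\mathcal S\setminus E_{j-1}$, with $\min\emptyset=\infty$. If $t_j\ge\tau$, stop and put $E=E_{j-1}$; the second inequality then holds. Otherwise choose a minimizer $Y_j$, put $E_j=E_{j-1}+\R Y_j$, and let $U_j$ be a unit vector in $E_j\cap E_{j-1}^\perp$. At most $N$ vectors are chosen.

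We claim that $\|TU_j\|\le2^{j-1}t_j$. For $i<j$, the definition of $t_i$ gives
\[
t_i\,|\langle Y_j,U_i\rangle|\le t_i\dist(Y_j,E_{i-1})\le\|TY_j\|.
\]
Expand $Y_j$ in $U_1,\dots,U_j$ modulo $E_0$. By induction,
\begin{align*}
\dist(Y_j,E_{j-1})\,\|TU_j\|&\le\|TY_j\|+\sum_{i<j}|\langle Y_j,U_i\rangle|\,\|TU_i\|\\
&\le\Big(1+\sum_{i<j}2^{i-1}\Big)\|TY_j\|=2^{j-1}t_j\dist(Y_j,E_{j-1}).
\end{align*}
This proves the claim. For $X\in E$ it follows that $\|TX\|\le\sum_j|\langle X,U_j\rangle|\,2^{j-1}\tau\le2^N\tau\|X\|$.
\end{proof}

\begin{proof}[Proof of (i)]
By compactness, there is $\eta>0$ such that $\|\Phi(W)\|_*\ge\eta\|W\|_*$ whenever $W\in\Sym(E)$, $E\in\cE_k(\M)$ and $k\le r+p$. Apply this to $W=\Sigma_\mu-\Sigma_\nu$ and use \eqref{eq:PS}.
\end{proof}

\begin{proof}[Proof of (ii)]
There is $\eta>0$ such that, for all $E\in\bigcup_k\cE_k(\M)$ and $Q\in\cQ_r$,
\begin{equation}\label{eq:almost}
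\|XQ\|\le\eta\|X\|\ \text{ on }E\quad\Longrightarrow\quad\|\Phi(W)\|_*\ge\eta\|W\|_*\ \text{ on }\Sym(E).
\end{equation}
Otherwise, take counterexamples $(E,Q,W)$ with $\|W\|_*=1$ and $\eta\to0$. A convergent subsequence yields a member of some $\cE_k(\M)$ that is $r$-thin and not faithful.

Choose $Q\in\cQ_r$ annihilating $E_0$. Apply Lemma~\ref{lem:greedy} to $TX=XQ$, the support of $\mu$, and $\tau=2^{-N}\eta$. The resulting subspace $E$ is either zero or satisfies the premise of \eqref{eq:almost}. Let $\Pi$ be the orthogonal projection onto $E$, and put $Z=\Pi\Sigma_\mu\Pi$. By the lemma and \eqref{eq:kernel},
\[
\big\|(I-\Pi)\sqrt{\Sigma_\mu}\big\|^2=\int\dist(Y,E)^2\,d\mu(Y)\le\delta^2/\tau^2 .
\]
Since $\Sigma_\mu-Z=(I-\Pi)\Sigma_\mu+\Pi\Sigma_\mu(I-\Pi)$, we obtain $\|\Sigma_\mu-Z\|_*\le2\|\mu\|\delta/\tau$. Next, $Z-\Sigma_\nu\in\Sym(E)$, so \eqref{eq:almost} and \eqref{eq:PS} give
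\[
\eta\|Z-\Sigma_\nu\|_*\le\|\Phi(Z-\Sigma_\mu)\|_*+\|\Phi(\Sigma_\mu-\Sigma_\nu)\|_*\le2\|\mu\|\delta/\tau+(\|\mu\|+\|\nu\|)\,\delta .
\]
Together these show that $\dc(\mu,\nu)\le\big(\frac2\tau+\frac2{\eta\tau}+\frac1\eta\big)\delta$.
\end{proof}

For the last part we need an estimate for matrix square roots.

\begin{lemma}\label{lem:sqrt}
Let $Z,Z'\succeq0$, and suppose that $S=Z+Z'$ is diagonal with positive entries $\lambda_i$. With $W=Z-Z'$,
\[
\big\|\sqrt Z-\sqrt{Z'}\big\|^2\le8\sum_{i,j}\frac{W_{ij}^2}{\lambda_i+\lambda_j}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_P(D)=PD+DP$. The sum on the right is $\langle W,\mathcal L_S^{-1}W\rangle$. For $|t|<1$, put $Z_t=(S+tW)/2\succeq(1-|t|)S/2$. In an eigenbasis of $Z_t$, with eigenvalues $z_i$, the derivative of $\sqrt{Z_t}$ is obtained by dividing the $(i,j)$ entry of $W/2$ by $\sqrt{z_i}+\sqrt{z_j}\ge\sqrt{z_i+z_j}$. Since $\mathcal L_P$ is monotone in $P$,
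\[
\Big\|\frac{d}{dt}\sqrt{Z_t}\Big\|^2\le\frac14\langle W,\mathcal L_{Z_t}^{-1}W\rangle\le\frac{\langle W,\mathcal L_S^{-1}W\rangle}{2(1-|t|)} .
\]
Take square roots and integrate over $(-1,1)$.
\end{proof}

\begin{proof}[Proof of (iii)]
The upper bound follows from \eqref{eq:AY}. For the lower bound, we first find $\eta>0$ such that
\begin{equation}\label{eq:compress}
\|Q\Phi(W)Q\|\ge\eta\|W\|
\end{equation}
whenever $E\in\cE_k(\M)$ with $k\le r+1$, the subspace $F\subset E$ has dimension $j<k$, the tuple $Q\in\cQ_j$ annihilates $F$, and $W\in\Sym(E\cap F^\perp)$.

By compactness, it suffices to exclude $Q\Phi(W)Q=0$ with $W\ne0$. In that case, write $\pm W=\sum_i\epsilon_iU_i\otimes U_i$ for a basis $U_1,\dots,U_{k-j}$ of $E\cap F^\perp$, with $\epsilon_1=1$. Let $v$ lie in the range of $Q_\ell$ and in the kernel of the $\ell$-th block of each of $U_2,\dots,U_{k-j}$. Evaluating the quadratic form $Q_\ell\Phi(W)_\ell Q_\ell$ at $v$ shows that the $\ell$-th block of $U_1$ also kills $v$. Hence $X_\ell v=0$ for all $X\in E$. Such vectors $v$ form a space of dimension at least $R_\ell-jN_\ell-(k-j-1)N_\ell$. So $E$ is $(k-1)$-thin, a contradiction.

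Now let $q=\dim E_0\le r$, choose $Q\in\cQ_q$ annihilating $E_0$, and let $\Pi$ be the orthogonal projection onto $E_0$. For $Y\in\M\setminus E_0$, apply \eqref{eq:compress} with $E=E_0+\R Y$, $F=E_0$ and $W=(Y-\Pi Y)\otimes(Y-\Pi Y)$. It gives $\eta\dist(Y,E_0)^2\le\|YQ\|^2$. By \eqref{eq:kernel}, $\|(I-\Pi)\sqrt{\Sigma_\mu}\|\le\delta/\sqrt\eta$. Put
\[
Z=\Pi\Sigma_\mu\Pi,\qquad B=\sqrt{\Phi(Z)},\qquad B'=\sqrt{\Phi(\Sigma_\nu)} .
\]
Applying \eqref{eq:AY} to $\sqrt{\Sigma_\mu}$ and $\Pi\sqrt{\Sigma_\mu}$, we get
\begin{equation}\label{eq:projected}
\big\|\sqrt{\Sigma_\mu}-\sqrt Z\big\|\le\sqrt{2/\eta}\;\delta,\qquad\|B-B'\|\le\big(1+\sqrt{2/\eta}\big)\delta .
\end{equation}

It remains to compare $Z$ with $\Sigma_\nu$. Their sum $S$ is positive definite on $E_0$. Let $\lambda_1\ge\dots\ge\lambda_q>0$ be its eigenvalues there, with orthonormal eigenvectors $U_1,\dots,U_q$. Put $W=Z-\Sigma_\nu$. For $0\le j<q$, let $W^{(j)}$ be the compression of $W$ to the span of $U_{j+1},\dots,U_q$, and choose $P\in\cQ_j$ annihilating $U_1,\dots,U_j$. Then $P\Phi(W^{(j)})P=P(B^2-B'^2)P$, and
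\[
\|BP\|^2+\|B'P\|^2=\tr\big(P\Phi(S)P\big)=\sum_{i>j}\lambda_i\|U_iP\|^2\le r\lambda_{j+1}.
\]
By \eqref{eq:compress} with $E=E_0$,
\[
\eta\|W^{(j)}\|\le(\|BP\|+\|B'P\|)\,\|B-B'\|\le2\sqrt{r\lambda_{j+1}}\,\|B-B'\|.
\]
Grouping the terms in Lemma~\ref{lem:sqrt} by their smaller index, we conclude that
\[
\big\|\sqrt Z-\sqrt{\Sigma_\nu}\big\|^2\le8\sum_{j=0}^{q-1}\frac{\|W^{(j)}\|^2}{\lambda_{j+1}}\le\frac{32r^2}{\eta^2}\|B-B'\|^2 .
\]
With \eqref{eq:projected}, this proves \eqref{eq:twosided}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:linear}}

For a symmetric $k\times k$ matrix $w$, let
\[
\cZ_w=\Big\{(U_1,\dots,U_k)\in V^k:\ \sum_{i,j}w_{ij}\,U_i^TU_j=0\Big\}.
\]
If $w\ne0$ is semidefinite, then $\cZ_w$ contains no linearly independent tuple. Since $\cZ_w=\cZ_{-w}$, we need only consider matrices with $a$ positive and $b$ negative eigenvalues, where $a\ge b\ge1$.

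\begin{lemma}\label{lem:count}
For such a matrix $w$, the following hold.
\begin{enumerate}
\item[(a)] The codimension of $\cZ_w$ in $V^k$ is at least $K_b+(a-b)J_b$, which is at least $K_a$.
\item[(b)] If $k>r$, the tuples in $\cZ_w$ with $r$-thin span have codimension at least $K+(k-r-1)J_r$ in $V^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a linear change of the tuple, $w=\operatorname{diag}(I_a,-I_b,0)$. Both sets are products over $\ell$, so we treat a single block, of size $n\times R$. Stack the first $a$ matrices into $F\in\R^{an\times R}$ and the next $b$ into $F'\in\R^{bn\times R}$. The equation reads $F^TF=F'^TF'$.

Stratify by the rank $s\le\min\{bn,R\}$ of this common Gram matrix. Positive semidefinite matrices of rank $s$ have dimension $sR-\binom s2$. Over each of them, $F$ and $F'$ range over Stiefel manifolds of dimensions $ans-\binom{s+1}2$ and $bns-\binom{s+1}2$. Hence the stratum has codimension
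\begin{equation}\label{eq:stratum}
t\,(R-s)+\binom{s+1}2,\qquad\text{where }t=(a+b)n-s\ge an .
\end{equation}

(a) This is at least $an(R-s)+\binom{s+1}2$, which is nonincreasing for integers $s\le an$. Its value at $s=\min\{bn,R\}$ is the contribution of the block to $K_b+(a-b)J_b$. The comparison with $K_a$ follows from \eqref{eq:KJ}, since $(R-i)_+\le(R-bn)_+$ for $i\ge bn$.

(b) Now $s\le rn$. The matrices $F$ and $F'$ have the same $s$-dimensional row space. Modulo this space, the remaining rows form a $(k-a-b)n\times(R-s)$ matrix, whose rank must be at most $rn-s$. Put $d=(R-rn)_+$, so that $d\le R-s$. The rank condition has codimension $((k-r)n-t)_+\,d$. Adding \eqref{eq:stratum} and using $t\ge n$, we find a total codimension of at least
\[
t(R-s-d)+\binom{s+1}2+(k-r)nd\ \ge\ n(R-s)+\binom{s+1}2+(k-r-1)nd .
\]
Over integers $0\le s\le R$, the expression $n(R-s)+\binom{s+1}2$ is minimal at $s=\min\{n,R\}$, where it equals the contribution of the block to $K$.
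\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A semi-algebraic set of subspaces has the same codimension in $\Gr(k,V)$ as the set of their bases has in $V^k$. We record three bounds.
\begin{itemize}
\item For $k>j$, the $j$-thin subspaces have codimension at least $(k-j)J_j$. Indeed, each stacked $kN_\ell\times R_\ell$ matrix must have rank at most $jN_\ell$.
\item The subspaces that are not faithful have codimension at least $K-\binom{k+1}2+1$. Indeed, each of their bases lies in $\cZ_w$ for some $w$ in a sphere of dimension $\binom{k+1}2-1$, and Lemma~\ref{lem:count}(a) applies.
\item For $k>r$, the $r$-thin subspaces that are not faithful have codimension at least $K+(k-r-1)J_r-\binom{k+1}2+1$. This follows in the same way from Lemma~\ref{lem:count}(b).
\end{itemize}
Write $\M=A\M'$. The set $\cE_k(\M')$ is semi-algebraic of dimension at most $kM$, and $\cE_k(\M)=A\cE_k(\M')$. By Lemma~\ref{lem:kleiman}, for generic $A$ it misses each of the sets above whose codimension exceeds $kM$. We now verify the hypotheses of Theorem~\ref{thm:criterion}.

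Part (i) follows from the second bound. Part (iii) follows from the first, because $kM<J_r\le J_{k-1}$ for $k\le r+1$.

For part (ii), the second bound handles $k\le r+1$. Let $k=r+j$ with $j\ge2$, and put $D=J_r-M\ge\sqrt{rM/2}+r+1$. If $jD>rM$, then $kM<jJ_r$, so no member of $\cE_k(\M)$ is $r$-thin. Otherwise $j\le rM/D\le\sqrt{2rM}$, and so $D\ge r+1+j/2$. In that case
\begin{align*}
kM+\binom{k+1}2&=(r+1)M+\binom{r+2}2+(j-1)\Big(M+r+1+\frac j2\Big)\\
&\le K+(j-1)J_r ,
\end{align*}
and the third bound shows that every $r$-thin member of $\cE_k(\M)$ is faithful.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Since $K_j/j$ is nonincreasing, the hypothesis gives $K_j\ge2jM-1$ for $1\le j\le r$. Fix $a\ge b\ge1$ with $b\le r$ and $a+b\le M$. The symmetric $M\times M$ matrices of norm one and signature $(a,b)$ form a set of dimension
\[
D_{a,b}=(a+b)M-\binom{a+b}2-1\le2bM-2+(a-b)(M-2).
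\]
If $a\le r$, then $D_{a,b}\le2aM-2<K_a$. If $M\le J_r+2$, then $D_{a,b}<K_b+(a-b)J_b$ for every $a$. In either case, Lemma~\ref{lem:count}(a) shows that a generic tuple in $V^M$ lies in no $\cZ_w$ of this signature.

Let $\M$ be the span of a generic tuple. Under the first hypothesis, $\Phi(W)\ne0$ for every nonzero $W\in\Sym(\M)$ with at most $r$ eigenvalues of each sign. Under both hypotheses, the same is true for every nonzero $W\in\Sym(\M)$ with at most $r$ negative eigenvalues. Each of these conditions defines a closed cone, so by compactness $\|\Phi(W)\|_*\ge\gamma\|W\|_*$ on that cone for some $\gamma>0$. The first cone contains $\Sigma_\mu-\Sigma_\nu$ for $r$-state ensembles, which gives $(r,r)$-stability by \eqref{eq:PS}. The second contains the differences $Z-Z'$ in \eqref{eq:cone}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

In this subsection, $c$ and $C$ denote positive absolute constants that may change from line to line. We use three standard facts \cite{DS,Vershynin}. First, a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\Lambda^2}$. Second, for a standard Gaussian $n\times R$ matrix $G$, all eigenvalues of $\sqrt{G^TG}$ are within $\sqrt R+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. Third, for symmetric $T$ and a standard Gaussian matrix $G$ with $m$ columns, Bernstein's inequality and a $1/4$-net give
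\begin{equation}\label{eq:HW}
\mathbb P\big\{\|G^TTG-(\tr T)I\|_\op>t\big\}\le2\cdot9^m\exp\Big(-c\min\Big\{\frac{t^2}{\|T\|^2},\frac t{\|T\|_\op}\Big\}\Big).
\end{equation}

Realize $\M$ as the range of a standard Gaussian map $A:\R^M\to V$. Put
\[
\omega_\ell=\sqrt{s_\ell/N_\ell},\qquad\theta=\sqrt{2K/N},
\]
and let $\Omega$ be the operator on $V$ that multiplies block $\ell$ by $\omega_\ell+\theta$. Then $\|\Omega\|_\op\le3$, and $\tr\Omega^2\le8K$ by \eqref{eq:sR}. For a tuple $B$ of symmetric $R_\ell\times R_\ell$ matrices, let $\widetilde B$ be the operator $X\mapsto XB$ on $V$. It satisfies $\langle\widetilde B,W\rangle=\langle B,\Phi(W)\rangle$.

The next lemma constructs a linear test on the second moment that distinguishes one direction in the prior from all directions orthogonal to it.

\begin{lemma}\label{lem:test}
There is an absolute $c_1>0$ such that the following holds for $M\le c_1K$. For each fixed unit vector $u\in\R^M$, with probability at least $1-Ce^{-c_1K}$, there is a tuple $B$ with
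\[
\|B_\ell\|_\op\le\frac{C(\omega_\ell+\theta)}K\quad\text{for all }\ell,\qquad\|A^T\widetilde BA-uu^T\|_\op\le\frac1{16}.
\]
\end{lemma}

\begin{proof}
The signal $X=Au$ is standard Gaussian. Let
\[
\psi(X)=\sum_\ell\sqrt{s_\ell}\,\Big\|\sqrt{X_\ell^TX_\ell}-\sqrt{N_\ell}\,I\Big\|_* .
\]
We first show that a block of size $n\times R$, with $s=\min\{n,R\}$, contributes at least $csR$ to $\E\psi$. If $R\ge2n$, the zero eigenvalues alone contribute $n(R-n)\ge sR/2$. If $R<2n$, let $\sigma$ be a uniformly chosen eigenvalue of $\sqrt{X_\ell^TX_\ell}$, and put $\xi=|\sigma-\sqrt n|/\sqrt R$. We have $\E(\sigma^2-n)^2=n(R+1)$ and $\sigma+\sqrt n\le\sqrt n\,(2+2\xi)$. Hence, by Cauchy--Schwarz,
\[
1\le\E\big[\xi^2(2+2\xi)^2\big]\le(\E\xi)^{1/2}\big(\E\big[\xi^3(2+2\xi)^4\big]\big)^{1/2}.
\]
Since $\mathbb P\{\xi>1+t\}\le2e^{-t^2/2}$, the last factor is at most $C$. So $\E\xi\ge c$, and the contribution of the block is $\sqrt s\,R^{3/2}\,\E\xi\ge csR$.

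Thus $\E\psi\ge4c_0K$ for an absolute $c_0>0$. The vector of singular values is a $1$-Lipschitz function of a matrix, so $\psi$ is $\sqrt{2K}$-Lipschitz by \eqref{eq:sR}. Gaussian concentration and \eqref{eq:HW} show that, except with probability $Ce^{-cK}$,
\begin{equation}\label{eq:good}
\psi(X)\ge2c_0K,\qquad\theta\,\big|\|X\|^2-N\big|\le c_0K,\qquad\|\Omega X\|^2\le9K .
\end{equation}

Fix $X$ satisfying \eqref{eq:good}. Define
\[
D_\ell=\omega_\ell\sign(X_\ell^TX_\ell-N_\ell I),\qquad\beta=\frac{\tr\widetilde D}N,\qquad T=\widetilde D-\beta I .
\]
By \eqref{eq:sR}, $\|\widetilde D\|^2\le2K$, and therefore $|\beta|\le\theta$. It follows that $\tr T=0$, $\|T\|^2\le2K$, $\|T\|_\op\le3$ and $\|TX\|\le\|\Omega X\|$. Moreover,
\[
\Gamma:=\langle X,TX\rangle=\sum_\ell\omega_\ell\|X_\ell^TX_\ell-N_\ell I\|_*-\beta(\|X\|^2-N)\ge\psi(X)-c_0K\ge c_0K .
\]

The restriction $G$ of $A$ to $u^\perp$ is independent of $X$. Suppose that $M/K$ is below a small absolute constant. By \eqref{eq:HW}, $\|G^TTG\|_\op\le c_0K/32$ except with probability $Ce^{-cK}$. The vector $G^TTX$ has $M-1$ independent centered Gaussian entries of variance at most $9K$. So its norm is also at most $c_0K/32$, except with probability $Ce^{-cK}$. Decomposing $\R^M=\R u\oplus u^\perp$, we get $\|A^TTA-\Gamma uu^T\|_\op\le c_0K/16$. Take $B=(D-\beta I)/\Gamma$.
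\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply the lemma to each point of a $1/32$-net of the unit sphere of size at most $65^M$. Also apply \eqref{eq:HW} to $T=I$ and $T=\Omega^2$. For $M\le cK$, with probability at least $1-Ce^{-cK}$,
\begin{equation}\label{eq:iso}
\|N^{-1}A^TA-I\|_\op\le\tfrac14,\qquad\|\Omega A\|_\op^2\le9K,
\end{equation}
and \emph{every} unit vector $u$ has a tuple $B$ as in the lemma, with $1/8$ in place of $1/16$.

Let $W=AwA^T\in\Sym(\M)$ have at most one negative eigenvalue. The same is then true of $w$. If $w$ has a negative eigenvalue, with unit eigenvector $u$, then
\[
\|w\|_*=\langle I-2uu^T,w\rangle\le\big\langle N^{-1}I-2B,\ \Phi(W)\big\rangle+\tfrac12\|w\|_* .
\]
If $w\succeq0$, the same upper bound holds with $B=0$. Since $1/N\le\theta/K$ and $\|W\|_*\le\frac54N\|w\|_*$, we obtain
\begin{equation}\label{eq:weighted}
\|W\|_*\le\frac{CN}K\sum_\ell(\omega_\ell+\theta)\,\|\Phi(W)_\ell\|_* .
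\end{equation}
This gives \eqref{eq:cone} with $r=1$ and $\gamma=cK/N$.

By \eqref{eq:iso}, every ensemble $\mu$ on $\M$ satisfies
\[
\sum_\ell(\omega_\ell+\theta)^2\tr\Phi(\Sigma_\mu)_\ell=\int\|\Omega Y\|^2\,d\mu(Y)\le\frac{12K}N\|\mu\|^2 .
\]
Take $W=\Sigma_\mu-\Sigma_\nu$ in \eqref{eq:weighted}, where $\nu$ has one state. Apply \eqref{eq:PS} in each block, and then Cauchy--Schwarz over $\ell$. The result is $\dc(\mu,\nu)\le C\sqrt{N/K}\,\dm(\mu,\nu)$.

For the converse, let $X,Y$ be the first two columns of $A$. A block with $R_\ell\ge N_\ell$ contributes at most $\E(\|X_\ell\|^2+\|Y_\ell\|^2)=2N_\ell R_\ell$ to $\E\,\dm(X,Y)^2$. Any other block contributes at most
\[
2\,\E\Big\|\sqrt{X_\ell^TX_\ell}-\sqrt{N_\ell}\,I\Big\|^2\le\frac2{N_\ell}\,\E\|X_\ell^TX_\ell-N_\ell I\|^2=2R_\ell(R_\ell+1).
\]
Hence $\E\,\dm(X,Y)^2\le4K$. On the other hand,
\[
\E\,\dc(X,Y)^2\ge\tfrac12\,\E\,d_\sigma(X,Y)^2=N-\E|\langle X,Y\rangle|\ge N-\sqrt N .
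\]
The constant $C_1^*$ depends only on the range of $A$, and $\dc(X,Y)$ only on $A^TA$. These are independent, so taking expectations in $(C_1^*)^2\dc(X,Y)^2\le\dm(X,Y)^2$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of (a)]
On tuples of maximal rank, $X\mapsto X^TX$ is a submersion onto the $K$-dimensional manifold of positive semidefinite tuples of ranks $s_\ell$. Take $X$ of maximal rank. Since $\sum_\ell N_\ell\ge2$, its $H$-orbit contains a point $Y\ne\pm X$. Choose small flat discs through $X$ and $Y$, of dimensions $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, whose tangent spaces are mapped onto complementary subspaces. Let $\M$ be their union. The images of the two discs meet transversally at $X^TX$, and this intersection persists for $A$ near the identity. So $A\M$ contains two signals, near $X$ and near $Y$, with the same second moment.
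\end{proof}

\begin{proof}[Proof of (b)]
Let $S=\sum_\ell s_\ell^2$. Our assumptions and \eqref{eq:sR} give $2\le S\le2K$. We first place disjoint squares $I_\ell\times I'_\ell$ of sides $s_\ell$ in an $m\times m$ grid with $m\le2\sqrt S$, by the usual shelf packing \cite{MM}. Order the squares by decreasing size and lay them in rows, ending a row as soon as its width reaches $\sqrt S$. Each row has width at most $2\sqrt S$. The height of each row after the first is at most the area of the squares in the preceding row divided by $\sqrt S$. So the total height is also at most $2\sqrt S$.

Let $V_0\subset V$ consist of the tuples whose $\ell$-th block vanishes outside its first $s_\ell$ columns. It has codimension $J$, and we regard second moments on $V_0$ as tuples of symmetric $s_\ell\times s_\ell$ matrices. Define $F:\R^m\oplus\R^m\to V_0$ by letting the $\ell$-th block of $F(u,v)$ have first row $u|_{I_\ell}+v|_{I'_\ell}$ and all other rows zero.

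If $w=\left(\begin{smallmatrix}0&D\\D^T&0\end{smallmatrix}\right)$, then $\Phi(FwF^T)_\ell=D_\ell+D_\ell^T$, where $D_\ell$ is the restriction of $D$ to the $\ell$-th square. Hence $w\mapsto\Phi(FwF^T)$ is onto the space of symmetric tuples. That space has dimension at least two, so $\rank F\ge2$. Also $\Phi(FF^T)_\ell=2I_{s_\ell}$. Since $s_\ell\le N_\ell$, there is $X\in V_0$ with $X^TX=\Phi(FF^T)$.

As $J+2m+1\le M$, some $M$-dimensional subspace $\M$ contains $V_0^\perp$, the range of $F$, and $X$. Because $\M+V_0=V$, the intersection $\M'\cap V_0$ varies continuously for $\M'$ near $\M$. Project $F$ and $X$ onto this intersection to get nearby $F'$ and $X'$. Surjectivity is an open condition, so $\Phi(F'wF'^T)=X'^TX'$ has a solution $w$ near $I$, which is positive definite. Then $F'wF'^T$ is the covariance of an ensemble on $\M'$ with the same second moment as $X'$. It has rank at least two, and so differs from $X'\otimes X'$.
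\end{proof}

\begin{proof}[Proof of (c)]
Choose $X\ne0$ and subspaces $E_1,\dots,E_r$ of dimension at most $M$ whose sum has dimension greater than $K$. Put $\M=\bigcup_i(X+E_i)$. Every $A\M$ has the same form, so it suffices to treat $\M$. The differential $U\mapsto X^TU+U^TX$ of the second moment has rank at most $K$. It therefore vanishes at some nonzero $U=\sum_iU_i$ with $U_i\in E_i$. Let $\nu$ and $\mu$ give weight $1/r$ to each of the points $X+U_i$ and $X-U_i$, respectively. Then $\Sigma_\nu-\Sigma_\mu=\frac2r(X\otimes U+U\otimes X)$ is a nonzero element of $\ker\Phi$.
\end{proof}

\section{Single-particle cryo-electron microscopy}\label{sec:cryo}

\subsection{Mathematical model}

As in \cite{ABDE,BDES}, expand a molecule in spherical harmonics of degree $0\le\ell\le L$ on $R$ radial shells. Then $N_\ell=2\ell+1$, $R_\ell=R$ and $N=R(L+1)^2$. For uniformly distributed viewing directions, the second moment of the projection images yields the Gram matrices $X_\ell^TX_\ell$ \cite{Kam,BE}. If the conformation of each particle is drawn from $\mu$, independently of its orientation, it yields $\Phi(\Sigma_\mu)$. For $R\ge2L+1$, summing \eqref{eq:KJ} gives
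\begin{equation}\label{eq:cryo}
\begin{aligned}
K-J&=\tfrac16(L+1)(L+2)(4L+3),\\
\Delta:=2J-K&=(L+1)^2(R-2L-3)+\tfrac12(L+1)(L+2).
\end{aligned}
\end{equation}

\subsection{Implications for cryo-EM}

With a few more shells than the $2L+1$ assumed in \cite{ABDE}, the conditions on $J$ become automatic.

\begin{corollary}[cryo-EM]
Let $L\ge1$.
\begin{enumerate}
\item[(a)] If $R\ge2L+4$, a generic semi-algebraic prior with $2M+3\le K$ is $(1,\infty)$-stable. This includes sparse, ReLU and semi-algebraic manifold priors.
\item[(b)] If $R\ge2L+3$ and $\M$ is a generic subspace with $2M\le K+1$, then the program \eqref{eq:sdp} stably recovers every molecule in $\M$, up to sign.
\item[(c)] If $R\ge2r(2L+1)$ and $\M$ is a generic subspace with $M\le3N/8$, then \eqref{eq:sdp} stably recovers the covariance of every $r$-state ensemble on $\M$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $\Delta\ge(L+1)(L+2)$, and so $\Delta-3\ge(4L+3)/3$. By \eqref{eq:cryo}, $\Delta(\Delta-3)\ge2(K-J)=K-\Delta$, which gives $\Delta\ge1+\sqrt K$. Thus $M+\sqrt{M/2}+2\le\frac12(K+\sqrt K+1)\le J$, and Theorem~\ref{thm:main}(ii) applies.

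(b) Here $\Delta\ge1$, so $2M\le K+1\le2J$. Apply Theorem~\ref{thm:linear} and Corollary~\ref{cor:sdp}.

(c) Since $rN_\ell\le R/2$ for all $\ell$, we have $K_r\ge3rN/4$ and $J_r\ge N/2$. The same two results apply.
\end{proof}

In particular, when $R\ge2L+3$, convex recovery succeeds for generic linear priors throughout the range $2M<K$ in which \cite{ABDE,BDES} prove uniqueness and stability. By part (c), with enough shells the admissible dimension is a fixed fraction of $N$, however many conformations are present.

\section{Outlook}\label{sec:outlook}

We have extended the stability of the second moment from pairs of signals to ensembles, and located the dimension threshold when one of the two ensembles is a single signal. Three questions are left open.

\begin{itemize}
\item \textbf{Several states.} When $J_r$ is large and $N>K$, Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:sharp}(c) place the threshold for $(r,\infty)$-stability between roughly $K/(r+1)$ and $K/r$. We do not know its exact location for $r\ge2$.

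\item \textbf{Small multiplicities.} In Fourier phase retrieval $J=0$, so parts (ii) and (iii) of Theorem~\ref{thm:main} do not apply. Theorem~\ref{thm:random} covers this case only for linear priors, and with an unspecified constant $c$. It would be useful to know which randomly rotated nonlinear priors are $(1,\infty)$-stable there.

\item \textbf{Algorithms for nonlinear priors.} On any $(1,\infty)$-stable prior, fitting an ensemble to the data is a convex problem that identifies the signal. For a nonlinear prior, however, the set of covariances need not have an efficient description, and our results give no polynomial-time algorithm.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABDE} T. Amir, T. Bendory, N. Dym, and D. Edidin. The stability of generalized phase retrieval problem over compact groups. arXiv:2505.04190, 2025.

\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81:89--96, 1981.

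\bibitem{BaE} C. Bachoc and M. Ehler. Signal reconstruction from the magnitude of subspace components. arXiv:1209.5986, 2012.

\bibitem{BD} R. Balan and C. B. Dock. Lipschitz analysis of generalized phase retrievable matrix frames. arXiv:2109.14522, 2021.

\bibitem{Bandeira} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66:236--319, 2023.

\bibitem{BDES} T. Bendory, N. Dym, D. Edidin, and A. Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354, 2024.

\bibitem{BE} T. Bendory and D. Edidin. The sample complexity of sparse multi-reference alignment and single-particle cryo-electron microscopy. arXiv:2210.15727, 2022.

\bibitem{BFJ} L. Birbrair, A. Fernandes, and Z. Jelonek. On the extension of bi-Lipschitz mappings. arXiv:2001.00753, 2020.

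\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CL} E. J. Cand\`es and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.}, 14:1017--1026, 2014.

\bibitem{CSV} E. J. Cand\`es, T. Strohmer, and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.}, 66:1241--1274, 2013.

\bibitem{CHST} C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo. Tasks and premises in quantum state determination. \emph{J. Phys. A}, 47:075302, 2014.

\bibitem{Chen} J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng. Uniqueness of quantum states compatible with given measurement results. arXiv:1212.3503, 2012.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume I. North-Holland, 2001.

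\bibitem{Derksen} H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. arXiv:2409.06829, 2024.

\bibitem{HW} P. Hayden and A. Winter. Weak decoupling duality and quantum identification. arXiv:1003.4994, 2010.

\bibitem{Kam} Z. Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. \emph{J. Theoret. Biol.}, 82:15--39, 1980.

\bibitem{KJTV} S. Karuvade, P. D. Johnson, F. Ticozzi, and L. Viola. Generic pure quantum states as steady states of quasi-local dissipative dynamics. arXiv:1711.11142, 2017.

\bibitem{Kleiman} S. L. Kleiman. The transversality of a general translate. \emph{Compositio Math.}, 28:287--297, 1974.

\bibitem{MM} J. W. Moon and L. Moser. Some packing and covering theorems. \emph{Colloq. Math.}, 17:103--110, 1967.

\bibitem{NPSY} D. Needell, Y. Plan, T. Szczepanski, and \"O. Y{\i}lmaz. Stable phase retrieval from operator measurements. arXiv:2611.27085, 2026.

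\bibitem{Schmidt} R. Schmidt. Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.}, 34:276--280, 1986.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Winter} A. Winter. Identification via quantum channels. arXiv:1212.0494, 2012.

\bibitem{ZS} T. Zhang and A. Singer. Disentangling orthogonal matrices. arXiv:1506.02217, 2015.

\end{thebibliography}

\end{document}
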